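# A Tight Logarithmic Gap between Repeater Networks and Tensor Networks with Many Users

Claude

*Autonomous unpublished manuscript*

**Abstract.** For one source and one sink, a quantum repeater network and the tensor network on the same graph have the same regularized capacity, given by the min-cut. We determine, up to a constant factor, how far apart the two capacities can be when the target is a pure state of many users. For layered GHZ states, where each node asks for a prefix of one common string, we prove that the tensor network capacity $\mathcal R$ equals the min-cut on every connected graph. The repeater capacity $\mathcal Q$ can be much smaller. On a family of planar networks with $n$ nodes, a layered target has $\mathcal Q\le 6\mathcal R/\log_2 n$. Above this rate the fidelity decays exponentially, even under separable operations. The order is optimal, since $\mathcal Q\ge \mathcal R/O(\log n)$ for every connected network and every pure target. For targets made of Bell pairs only, we prove a constant gap on five nodes, using fast matrix multiplication.

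## I. Introduction

A quantum repeater network has to serve many users at once. We describe it by $\mathcal N=(G,d)$, where $G=(V,E)$ is a connected undirected graph with $n$ nodes, and each edge $e$ carries a maximally entangled state $|\psi_e\rangle$ of dimension $d_e\ge2$. The state of the network is $\Phi_{\mathcal N}=\bigotimes_e|\psi_e\rangle$. Using it $m$ times gives the network $\mathcal N^{\boxtimes m}=(G,d^m)$.

Cui, Ji, Yu and Zeng [1] compared two ways of using this state. One allows local operations and classical communication (LOCC). The other treats $\mathcal N$ as a tensor network, which amounts to allowing post-selection. For a source and a sink, they found that the two regularized capacities agree and equal the min-cut. Their treatment merges all sources into one node and all sinks into another. We ask what remains of this equality when the users stay separate.

Let the target $\Psi$ be an entangled pure state with one finite-dimensional share at each node. The share of a relay node is trivial. All logarithms are base two.

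**Definition 1.** Let $\mathcal Q_1(\mathcal N,\Psi)$ be the largest $q$ for which a finite LOCC protocol turns $\Phi_{\mathcal N}$ into $\Psi^{\otimes q}$ exactly and with certainty. The repeater capacity is
$$\mathcal Q(\mathcal N,\Psi)=\lim_{m\to\infty}\tfrac1m\,\mathcal Q_1(\mathcal N^{\boxtimes m},\Psi).$$

**Definition 2.** Let $\mathcal R_1(\mathcal N,\Psi)$ be the largest $q$ for which $\Psi^{\otimes q}$ is the contraction of a tensor network on $\mathcal N$. That is, $\Psi^{\otimes q}=(\bigotimes_vM_v)\Phi_{\mathcal N}$ for some linear maps $M_v$. The tensor network capacity is
$$\mathcal R(\mathcal N,\Psi)=\lim_{m\to\infty}\tfrac1m\,\mathcal R_1(\mathcal N^{\boxtimes m},\Psi).$$

Both limits exist by superadditivity. When $\Psi$ is one Bell pair, they are the logarithms of the capacities in [1].

For $U\subseteq V$, write $\Gamma_U$ for the qubit GHZ state on $U$. In particular, $\Gamma_{uv}$ is a Bell pair.

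**Definition 3.** Fix a source $s$ and an integer demand $r_v\ge0$ for each $v\ne s$. The *layered GHZ state* with these demands is $\bigotimes_j\Gamma_{U_j}$, where $U_j=\{s\}\cup\{v:r_v\ge j\}$ and $1\le j\le\max_vr_v$.

Thus $s$ holds a uniform superposition of strings, and $v$ holds their first $r_v$ bits. This is the quantum form of layered multicast. A Bell pair and a single GHZ state are special cases.

We prove the following.

1. For every layered target, $\mathcal R$ equals the min-cut bound. All users can reach their own min-cuts from $s$ simultaneously (Theorem 8).
2. For a layered target on the diamond graphs, $\mathcal Q\le6\mathcal R/\log n$, with an exponential strong converse (Theorem 9).
3. For every pure target, $\mathcal Q$ is within a factor $O(\log n)$ of the min-cut bound (Theorem 5). Hence the largest ratio $\mathcal R/\mathcal Q$ on $n$ nodes is $\Theta(\log n)$ (Theorem 11).
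4. Four source–sink pairs on five nodes already give $\mathcal Q<\mathcal R$ (Theorem 12).

The closest earlier results concern a single GHZ state. Vrana and Christandl [3], extending Strassen [2], proved that $\mathcal R$ is the min-cut when all nodes are users. Relay nodes are treated in [4]. The LOCC rate for a GHZ state on all nodes was recently shown to be the spanning tree packing number [5], [6]. This separates $\mathcal Q$ from $\mathcal R$, but by a factor below two. Flow and cut bounds for several users appear in [7]. To our knowledge, no unbounded gap between $\mathcal Q$ and either $\mathcal R$ or the min-cut was known for networks of maximally entangled pairs.

Diamond graphs are a standard source of logarithmic lower bounds for trees [8], [9]. However, a bound on routing does not bound $\mathcal Q$. Even classical coding can beat routing in undirected networks [10], and by a logarithmic factor [11]. For classical codes with $k$ unicast sessions, a gap of $\Omega(\sqrt{\log k})$ to the cut bound was obtained in [12]. Our converse concerns layered demands. It has the optimal order and covers both classical and quantum protocols.

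## II. The min-cut upper bound

For $U\subset V$, let $c(U)$ be the sum of $\log d_e$ over the edges leaving $U$. Let $\operatorname{rk}_U\Psi$ be the Schmidt rank of $\Psi$ across this cut.

**Definition 4.** The min-cut of $\mathcal N$ relative to $\Psi$ is
$$\operatorname{MC}(\mathcal N,\Psi)=\min_{U:\ \operatorname{rk}_U\Psi>1}\ \frac{c(U)}{\log\operatorname{rk}_U\Psi}.$$

### A. Arbitrary targets

The lower bound below combines Räcke's decomposition [13] with the preparation of states on trees by Yamasaki, Soeda and Murao [14].

**Theorem 5.** There is an absolute constant $C$ such that, for every $\mathcal N$ and $\Psi$,
$$\frac{\operatorname{MC}}{C\log n}\le\mathcal Q\le\mathcal R\le\operatorname{MC}.$$

*Proof.* Each branch of an LOCC protocol is a product operator, so $\mathcal Q\le\mathcal R$. Product operators do not increase Schmidt ranks, so $\mathcal R\le\operatorname{MC}$.

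A *decomposition tree* is a rooted tree whose nodes are placed at vertices of $G$, with exactly one leaf at each vertex. Each tree edge $f$ is assigned a path in $G$ joining the places of its ends. If $U_f\subseteq V$ is the set of leaves below $f$, then $f$ puts a load $c(U_f)$ on each edge of its path. Räcke's theorem gives a finitely supported distribution $\mu$ on decomposition trees under which every edge $e$ has expected total load at most $C\log n\cdot\log d_e$.

To make $q$ copies of $\Psi$, use the tree $\mathsf T$ for $q_{\mathsf T}=\lceil q\mu(\mathsf T)\rceil$ of them. The root prepares these copies locally. Through each tree edge $f$ we pass the shares of $U_f$, compressed without loss onto the support of their reduced state. This takes at most $q_{\mathsf T}\,c(U_f)/\operatorname{MC}+1$ qubits, which are teleported along the path of $f$.

In total, edge $e$ supplies at most $qC\log n\cdot\log d_e/\operatorname{MC}+O(1)$ Bell pairs, where $O(1)$ is independent of $q$. Since $m$ uses provide $\lfloor m\log d_e\rfloor$ Bell pairs, the bound follows. ∎

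### B. Layered targets

For nonzero tensors $A,B$ on the nodes $V$, write $A\ge B$ if a product operator maps $A$ to $B$. Let $\gamma(A,B)$ be the least $j$ with $A\otimes\Gamma_V^{\otimes j}\ge B$. The state $\Gamma_V^{\otimes j}$ lets the nodes apply any sum of $2^j$ product operators, so $\gamma$ is finite. It satisfies the triangle inequality and is subadditive under tensor products. The same holds for
$$\tilde\gamma(A,B)=\lim_{m\to\infty}\tfrac1m\,\gamma(A^{\otimes m},B^{\otimes m}).$$
Write $A\gtrsim B$ if $\tilde\gamma(A,B)=0$. This relation is transitive and respects tensor products. We record three standard properties.

**Lemma 6.**

(a) If $A^{\otimes j}\otimes Z\gtrsim B^{\otimes j}$ for a fixed $Z$ and all $j$, then $A\gtrsim B$. In particular, $A\otimes Z\gtrsim B\otimes Z$ implies $A\gtrsim B$.

(b) Suppose product operators $M(\epsilon)$, defined for $\epsilon\neq0$, make $M(\epsilon)A$ a polynomial in $\epsilon$ with constant term $B$. Then $A\gtrsim B$.

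(c) If $\Phi_{\mathcal N}^{\otimes m}\gtrsim\Psi^{\otimes q}$, then $\mathcal R\ge q/m$.

*Proof.* (a) We have $j\tilde\gamma(A,B)=\tilde\gamma(A^{\otimes j},B^{\otimes j})\le\gamma(1,Z)$ for every $j$. For the second statement, reuse $Z$ a total of $j$ times.

(b) The $m$-th tensor power is a polynomial of degree $O(m)$. By interpolation, its constant term is a linear combination of $O(m)$ of its values. Hence $\gamma(A^{\otimes m},B^{\otimes m})=O(\log m)$.

(c) One use of a connected network yields $\Gamma_V$, so the additional GHZ states cost a vanishing fraction of the uses. ∎

In entanglement swapping, a node $p$ spends two Bell pairs and keeps nothing. In a tensor network it can perform the swap and also acquire two layers.

**Lemma 7.** Let $u,v\in U\cap U'$ and $p\notin U\cup U'$. Then
$$\Gamma_U\otimes\Gamma_{U'}\otimes\Gamma_{up}\otimes\Gamma_{pv}\ \gtrsim\ \Gamma_{U\cup p}\otimes\Gamma_{U'\cup p}\otimes\Gamma_{uv},$$
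where the last factor is omitted if $u=v$.

*Proof.* If $u=v$, this node copies both labels in the standard basis and teleports the copies to $p$. For $u\ne v$, we compose the two conversions
$$\Gamma_U\otimes\Gamma_{up}\otimes\Gamma_{pv}\gtrsim\Gamma_{U\cup p}\otimes\Gamma_{upv},\tag{1}$$
$$\Gamma_{U'}\otimes\Gamma_{upv}\gtrsim\Gamma_{U'\cup p}\otimes\Gamma_{uv}.\tag{2}$$
The first is Strassen's degeneration [2]. The second adapts the idea of combining a Fourier transform with quadratic weights from [15]. Put $N=2^j$ and $[N]=\{0,\dots,N-1\}$.

For (1), take $j$ copies of the left side and one extra $\Gamma_{pv}$. Then $U$ shares a label $h\in[N]$, the pair $up$ shares $x\in[N]$, and the pair $pv$ shares $y\in[2N]$. In the identity
$$(x+h-y)^2=(x+h)^2+(y^2-2xy)-2hy,$$
the three terms are known to $u$, $p$ and $v$ respectively. Local diagonal maps can therefore multiply each basis vector by $\epsilon^{(x+h-y)^2}$. The constant term consists of the vectors with $y=x+h$. There, each of $u,p,v$ can relabel its register as $(h,x)$. This gives $j$ copies of the right side, and Lemma 6(a,b) proves (1).

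For (2), take $j$ copies of the left side and one extra $\Gamma_{upv}$. Let $h\in[N]$ be the label shared by $U'$. Local Fourier transforms turn the GHZ state on $u,p,v$ into
$$\sum_{x+z\equiv y\ (\mathrm{mod}\ 2N)}|x\rangle_u|z\rangle_p|y\rangle_v .$$
Node $u$ adds $h$ to its register modulo $2N$, and the three nodes project these registers onto $[N]$. The remaining vectors are exactly those with $x+z=y+h$ as integers. On them,
$$(z-h)^2=(2hx-h^2)+z^2-2hy,$$
and the three terms are again known to $u$, $p$ and $v$. After weighting by $\epsilon^{(z-h)^2}$, the constant term has $z=h$ and $x=y$, with $h,x\in[N]$ free. Lemma 6(a,b) proves (2). ∎

Let $\lambda(u,v)$ be the minimum of $c(U)$ over the cuts separating $u$ from $v$.

**Theorem 8.** For every network and every layered GHZ state $\Psi$,
$$\mathcal R(\mathcal N,\Psi)=\operatorname{MC}(\mathcal N,\Psi)=\min_{v:\ r_v>0}\frac{\lambda(s,v)}{r_v}.$$

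*Proof.* If $s\notin U$, then $\log\operatorname{rk}_U\Psi=\max_{v\in U}r_v$. This gives the second equality.

For the first, we use Lovász's splitting theorem [16]; splitting is also the tool used for a single GHZ state in [4]. Let $p$ be a vertex of a multigraph in which all degrees are even. The theorem says that the edges at $p$ can be paired so that replacing each pair $up,pv$ by an edge $uv$ preserves the edge-connectivity between any two vertices other than $p$.

*Claim.* Let $H$ be a multigraph of Bell pairs with even degrees, on a vertex set containing $s$. Let $\Theta$ be a layered state on this set whose demands $r'_v$ are even and satisfy $r'_v\le\lambda_H(s,v)$. Then $\Phi_H\gtrsim\Theta$.

We use induction on the number of vertices, the case of $s$ alone being trivial. Choose $p\neq s$ with the smallest demand. Split off all its edges, and delete $p$ and any loops, to obtain $H'$. Let $\Theta'$ be $\Theta$ with $p$ removed from every layer. The degrees of $H'$ are even, so by induction $\Phi_{H'}\gtrsim\Theta'$.

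By the choice of $p$, every vertex of $H'$ holds the first $r'_p$ layers of $\Theta'$. There are $\deg(p)/2\ge r'_p/2$ pairs of edges at $p$. Apply Lemma 7 to $r'_p/2$ of these pairs, with two new layers each time, and swap entanglement on the others. This gives
$$\Phi_H\otimes\Theta'\ \gtrsim\ \Theta\otimes\Phi_{H'}\ \gtrsim\ \Theta\otimes\Theta'.$$
Lemma 6(a) cancels $\Theta'$ and proves the claim.

From $m$ uses of $\mathcal N$, extract $2\lfloor\frac m2\log d_e\rfloor$ Bell pairs on each edge $e$. The resulting multigraph has $\lambda_H(s,v)\ge m\lambda(s,v)-2|E|$. The state $\Psi^{\otimes q}$ is layered with demands $qr_v$. So the claim applies to it for every positive even $q\le m\operatorname{MC}-2|E|$. Apply Lemma 6(c) and let $m\to\infty$. ∎

## III. The gap between $\mathcal Q$ and $\mathcal R$

### A. The diamond network

Let $D_0$ be one edge, with a left and a right terminal. The graph $D_j$ has two *branches* in parallel between its terminals. Each branch consists of two copies of $D_{j-1}$ in series, joined at a *middle node*. These graphs are planar.

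Fix $k\ge1$. Let $\mathcal N_k$ be $D_k$ with terminals $s,t$ and a Bell pair on every edge. The middle nodes of the copies of $D_j$ are said to have *level* $j$. There are $2\cdot4^{k-j}$ of them, each of degree $2^j$. The terminals have degree $2^k$, and
$$n=(2\cdot4^k+4)/3\le4^k .$$
Let $\Psi_k$ be the layered GHZ state with $r_v=\deg v$.

Every LOCC protocol is a separable operation, meaning that its Kraus operators are product operators. We prove the converse for this larger class.

**Theorem 9.** For $(\mathcal N_k,\Psi_k)$,
$$\mathcal R=\operatorname{MC}=1,\qquad\mathcal Q\le\frac3k\le\frac6{\log n}.$$
More precisely, let $M_i=\bigotimes_vM_{i,v}$ satisfy $\sum_iM_i^\dagger M_i\le I$. With both states normalized, put
$$F=\sum_i\big|\langle\Psi_k^{\otimes q}|M_i|\Phi_{\mathcal N_k}^{\otimes m}\rangle\big|^2 .$$
Then for every $0<\delta<1$,
$$F\le2n\,2^{-\delta q}+2\cdot2^{\,2^k\left(3m-kq+\delta(k+1)q\right)}.\tag{3}$$

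At any fixed rate $q/m>3/k$, a small enough $\delta$ makes (3) exponentially small in $m$. For a protocol that may abort, $F$ is the success probability times the fidelity. So neither a constant error nor a constant chance of success allows a rate above $3/k$.

As in many converses for entanglement distillation [17], we compare the actual input with inputs whose entanglement across a cut has been destroyed. We need one such comparison to record a loss at all $k$ levels. To obtain it, we contract the branches one at a time and keep track of a trace norm.

### B. A matrix inequality

The next lemma handles one branch. It says that the possible outputs $a$ of the middle node must share a single trace norm budget. We write $\|\cdot\|_r$ for the Schatten norms.

**Lemma 10.** Let $L,R$ be positive semidefinite, and let $O_a$ be finitely many square matrices of the same size. Put
$$\Lambda=\Big(\sum_aRO_aO_a^\dagger R\Big)^{1/2},\qquad P=\Big(\sum_aLO_a^\dagger O_aL\Big)^{1/2}.$$
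Then there are matrices $K_a$ with
$$RO_aL=\Lambda^{1/2}K_aP^{1/2},\qquad\sum_a\|K_a\|_1^2\le\operatorname{tr}R\cdot\operatorname{tr}L .$$

*Proof.* Let $\eta>0$. Replace $L,R$ by $L+\eta I,R+\eta I$, and set
$$A=\sum_aO_aO_a^\dagger+\eta I,\qquad B=\sum_aO_a^\dagger O_a+\eta I.$$
We prove the statement with $\Lambda=(RAR)^{1/2}$ and $P=(LBL)^{1/2}$. The resulting $K_a$ stay bounded as $\eta\to0$, so a convergent subsequence gives the lemma.

Take $K_a=\Lambda^{-1/2}RO_aLP^{-1/2}$. The matrix geometric mean
$$S=A^{-1/2}(A^{1/2}RA^{1/2})^{1/2}A^{-1/2}$$
is positive definite and satisfies $SAS=R$. Likewise choose $T>0$ with $TBT=L$. Hölder's inequality gives
$$\|K_a\|_1\le\|\Lambda^{-1/2}RS^{-1/2}\|_4\ \|S^{1/2}O_aT^{1/2}\|_2\ \|T^{-1/2}LP^{-1/2}\|_4 .\tag{4}$$
For the middle factor, the Cauchy–Schwarz inequality gives
$$\sum_a\|S^{1/2}O_aT^{1/2}\|_2^2=\sum_a\operatorname{tr}\big[(SO_a)^\dagger O_aT\big]\le\sqrt{\operatorname{tr}(SAS)\operatorname{tr}(TBT)}=\sqrt{\operatorname{tr}R\,\operatorname{tr}L}.$$

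For the first factor, put $Z=R\Lambda^{-1}R$ and $J=R^{-1/2}ZS^{-1}R^{1/2}$. Since $S^{-1}RS^{-1}=A$ and $ZAZ=R^2$, we have $JJ^\dagger=R$. Hence
$$\|\Lambda^{-1/2}RS^{-1/2}\|_4^4=\operatorname{tr}\big[(ZS^{-1})^2\big]=\operatorname{tr}J^2\le\operatorname{tr}JJ^\dagger=\operatorname{tr}R .$$
In the same way, the fourth power of the last factor is at most $\operatorname{tr}L$. Squaring (4) and summing over $a$ completes the proof. ∎

### C. Proof of Theorem 9

*1. The min-cut.* The terminals of $D_j$ are joined by $2^j$ edge-disjoint paths. Call the two terminals and the two middle nodes of a copy of $D_j$ its corners. Going around the copy in both directions joins any two corners by $2^j$ edge-disjoint paths.

For $j<k$, the terminals of this copy are corners of a copy of $D_{j+1}$. Since $\lambda(s,v)\ge\min\{\lambda(s,u),\lambda(u,v)\}$, downward induction gives $\lambda(s,v)=\deg v$ for all $v\ne s$. Theorem 8 now gives $\mathcal R=\operatorname{MC}=1$.

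*2. Amplitudes as matrix products.* Put $d=2^m$ and $N=2^{q2^k}$. For a string $h$ of $q2^k$ bits and $1\le j\le k$, let $h^{(j)}$ be its first $q2^j$ bits. Let $h^{(0)}$ be the empty string. Set $h_p=h^{(j)}$ for a node $p$ of level $j$, and $h_s=h_t=h$. After a local reordering of qubits,
$$\Psi_k^{\otimes q}=N^{-1/2}\sum_h\bigotimes_v|h_v\rangle .$$
Let $\alpha_i(h)$ be the amplitude of $\bigotimes_v|h_v\rangle$ in $M_i\Phi_{\mathcal N_k}^{\otimes m}$. Then
$$F=\frac1N\sum_i\Big|\sum_h\alpha_i(h)\Big|^2,\qquad\sum_{i,h}|\alpha_i(h)|^2\le1.\tag{5}$$

Fix $i$ and $h$. For a middle node $p$ and an output label $a$, regard $\langle a|M_{i,p}$ as a square matrix $O_{p,a}$ from the indices of the left edges of $p$ to those of its right edges. Regard $\langle h|M_{i,s}$ as a column vector $\sigma$, and $\langle h|M_{i,t}$ as a row vector $\tau$.

We assign a square matrix $\beta$ to each copy of a diamond and to each branch. For an edge, $\beta=I_d$. For a branch with left part $D'$, middle node $p$ and right part $D''$,
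$$\beta=\beta_{D''}\,O_{p,h_p}\,\beta_{D'}.$$
For a diamond, $\beta$ is the tensor product over its two branches. Then
$$\alpha_i(h)=d^{-|E|/2}\,\tau\beta_{D_k}\sigma .$$

*3. The comparison inputs.* We also assign completely positive maps $\mathcal E$. Write $\operatorname{Ad}_X(\rho)=X\rho X^\dagger$ and $\mathcal O_p=\sum_a\operatorname{Ad}_{O_{p,a}}$. For an edge, $\mathcal E(\rho)=\operatorname{tr}(\rho)I_d$. For a branch,
$$\mathcal E=\tfrac12\operatorname{Ad}_{\beta_{D''}}\circ\,\mathcal O_p\circ\mathcal E_{D'}+\tfrac12\,\mathcal E_{D''}\circ\mathcal O_p\circ\operatorname{Ad}_{\beta_{D'}}.\tag{6}$$
For a diamond, we again take the tensor product over its two branches. Define
$$z_i(h)=d^{-|E|-2^k}\ \tau\,\mathcal E_{D_k}(\sigma\sigma^\dagger)\,\tau^\dagger .$$
We claim that
$$\sum_iz_i(h)\le1\quad\text{for every }h.\tag{7}$$

Expanding (6) writes $\mathcal E_{D_k}$ as an average of terms, with weights independent of $i$. In each term, exactly $2^k$ edges carry the map $\rho\mapsto\operatorname{tr}(\rho)I_d$, and the other edges carry the identity map. The output of each node $v$ is either fixed to $h_v$ or summed over.

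The two edge maps have Choi matrices $I_{d^2}$ and $d|\psi_e\rangle\langle\psi_e|$, whose traces are $d^2$ and $d$. After division by $d^{|E|+2^k}$, each term is therefore a probability in the following experiment. Replace the states on those $2^k$ edges by maximally mixed states, apply the operation, and measure the outputs. The event is that the outcome is $i$ and the fixed outputs equal $h_v$. These events are disjoint for different $i$, which proves (7).

*4. Contracting the branches.* For square matrices $X,Y$, put
$$\mathcal P_{X,Y}(\rho)=\operatorname{tr}(Y\rho Y^\dagger)\,XX^\dagger .$$
Write $\mathcal P\preceq\mathcal E$ when $\mathcal E-\mathcal P$ is completely positive. For each copy $D$ of $D_l$, we construct a factorization
$$\beta_D=XKY,\qquad\mathcal P_{X,Y}\preceq\mathcal E_D,\qquad\|K\|_1\le\kappa_D,\tag{8}$$
depending only on $i$ and $h^{(l)}$, where
$$\kappa_D^2=d^{\,2^{l+1}}\prod_{p}\pi_p(h_p)^{2^{j(p)-l}}.\tag{9}$$
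The product runs over the non-terminal nodes of $D$, and $j(p)$ is the level of $p$. Each $\pi_p$ is a nonnegative function with $\sum_a\pi_p(a)\le1$. This function depends only on $i$ and $h^{(j(p)-1)}$.

For an edge, take $X=K=Y=I_d$ and $\kappa_D=d$.

Now consider a branch of a copy of $D_l$, and suppose that
$$\beta_{D'}=X'LY',\qquad\beta_{D''}=X''RY''$$
satisfy (8). By polar decomposition we may assume $L,R\ge0$, because multiplying $X'$ or $X''$ on the right by a unitary does not change $\mathcal P$. Apply Lemma 10 to $O_a=Y''O_{p,a}X'$. The matrix of the branch becomes
$$\beta=(X''\Lambda^{1/2})\,K_{h_p}\,(P^{1/2}Y').$$
Inserting the inductive bounds (8) into (6) gives
$$\mathcal E\ \succeq\ \tfrac12\mathcal P_{X''\Lambda,\,Y'}+\tfrac12\mathcal P_{X'',\,PY'}\ \succeq\ \mathcal P_{X''\Lambda^{1/2},\,P^{1/2}Y'} .$$
For the second inequality it suffices to treat $X''=Y'=I$ and then compose with $\operatorname{Ad}_{X''}$ and $\operatorname{Ad}_{Y'}$. In terms of Choi matrices, that case is
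$$\tfrac12\big(\Lambda^2\otimes I+I\otimes(P^{\mathsf T})^2\big)\ge\Lambda\otimes P^{\mathsf T},$$
which holds because $(\Lambda\otimes I-I\otimes P^{\mathsf T})^2\ge0$.

Define
$$\pi_p(a)=\frac{\|K_a\|_1^2}{\kappa_{D'}\kappa_{D''}}.$$
If the denominator vanishes, then all $K_a$ vanish, and we set $\pi_p=0$. Lemma 10 gives $\sum_a\pi_p(a)\le1$. The data given to that lemma depend only on $i$ and $h^{(l-1)}$. We choose the whole family $(K_a)_a$ as a function of these data, so $\pi_p$ has the stated dependence.

Finally, take the tensor product of the factorizations of the two branches, whose middle nodes we call $p_1,p_2$. Tensor products preserve $\preceq$ between completely positive maps, and they multiply trace norms. Thus (8) holds with
$$\kappa_D^2=\pi_{p_1}(h_{p_1})\,\pi_{p_2}(h_{p_2})\prod_{D'}\kappa_{D'},$$
where $D'$ runs over the four copies of $D_{l-1}$ in $D$. This is (9).

For the whole network, (8) implies
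$$|\tau\beta_{D_k}\sigma|^2\le\kappa_{D_k}^2\|\tau X\|^2\|Y\sigma\|^2\le\kappa_{D_k}^2\ \tau\,\mathcal E_{D_k}(\sigma\sigma^\dagger)\,\tau^\dagger .$$
Consequently
$$|\alpha_i(h)|^2\le d^{\,3\cdot2^k}\,z_i(h)\prod_p\pi_p(h_p)^{2^{j(p)-k}}.\tag{10}$$

*5. Summing over the strings.* Let $b_j$ be the number of bits of $h^{(j)}$ that are not in $h^{(j-1)}$. Thus $b_1=2q$, and $b_j=q2^{j-1}$ for $j\ge2$. Call $h$ *good for* $i$ if
$$\pi_p(h_p)\le2^{-(1-\delta)b_{j(p)}}\quad\text{for every middle node }p.$$

Fix $i$, a node $p$ of level $j$, and $h^{(j-1)}$. This fixes the function $\pi_p$. Among the $2^{b_j}$ possible values of $h_p$, at most $2^{(1-\delta)b_j}$ violate the condition. Since $b_j\ge q$, at most a fraction $n2^{-\delta q}$ of all strings are bad for $i$. By Cauchy–Schwarz and (5),
$$\frac1N\sum_i\Big|\sum_{h\text{ bad for }i}\alpha_i(h)\Big|^2\le n2^{-\delta q}.\tag{11}$$

For the good strings, we use
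$$\sum_p2^{j(p)-k}\,b_{j(p)}=\sum_{j=1}^k2^{k-j+1}b_j=(k+1)2^kq .$$
Cauchy–Schwarz, (10) and (7) then give
$$\frac1N\sum_i\Big|\sum_{h\text{ good for }i}\alpha_i(h)\Big|^2\le N\,d^{\,3\cdot2^k}\,2^{-(1-\delta)(k+1)2^kq}=2^{\,2^k(3m-kq+\delta(k+1)q)}.\tag{12}$$
Combining (11) and (12) with $|x+y|^2\le2|x|^2+2|y|^2$ proves (3). An exact protocol has $F=1$, so $\mathcal Q\le3/k$. Finally, $k\ge\frac12\log n$. ∎

### D. Consequences

**Theorem 11.** The supremum of $\mathcal R/\mathcal Q$ over connected networks with $n$ nodes and entangled pure targets is $\Theta(\log n)$. The same holds for $\operatorname{MC}/\mathcal Q$. Both statements remain true when restricted to planar networks of Bell pairs and layered GHZ targets.

*Proof.* Theorem 5 gives the upper bounds. For the lower bounds, take the largest $D_k$ with at most $n$ nodes, so that $k=\Theta(\log n)$. Attach the remaining nodes to $s$ as leaves with zero demand. Theorem 8 still gives $\mathcal R=\operatorname{MC}=1$. Since $s$ can simulate the leaves locally, Theorem 9 still gives $\mathcal Q\le3/k$. ∎

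We remark that Theorem 9 also limits classical network coding. Consider a deterministic code on $D_k$ with a fixed schedule that sends at most $m$ bits over each edge, in any directions and any number of rounds. The source holds a uniform string $h$. Suppose that, with probability $\theta$, every node $v$ outputs the first $q\deg v$ bits of $h$.

Run the code coherently by teleportation, as in [18]. Every work register holds a function of $h$. These registers can be measured in the Fourier basis, and $s$ can undo the resulting phase. This is an LOCC protocol with $F=\theta^2$. Hence $\theta$ decays exponentially at every fixed rate above $3/k$, even for nonlinear codes that mix the layers.

## IV. The network $K_{2,3}$

The two capacities also differ when the users ask only for Bell pairs. Consider the example of Okamura and Seymour [19], in which each of the nodes $u,v$ shares a Bell pair with each of $a,b,c$. The target is
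$$\Psi=\Gamma_{uv}\otimes\Delta,\qquad\Delta=\Gamma_{ab}\otimes\Gamma_{bc}\otimes\Gamma_{ca}.$$
Its classical coding capacity is $3/4$ [20].

The state $\Delta$ is the $2\times2$ matrix multiplication tensor. Product operators therefore convert $\Gamma_{abc}$ into $\Delta$ at the asymptotic rate $1/\omega$, where $\omega$ is the exponent of matrix multiplication [21]. We use only $2\le\omega<2.38$ [22].

**Theorem 12.** For this network and target,
$$\mathcal Q=\frac34,\qquad\mathcal R\ge\frac{\omega}{2\omega-2}>0.86 .$$

*Proof.* Route the pair $uv$ at rate $1/4$ through each of $a,b,c$. Route each pair of $\Delta$ at rate $3/8$ through each of $u,v$. Every edge then has load one, so $\mathcal Q\ge3/4$.

For the converse we use an entropy argument in the manner of [23]. With $S$ the von Neumann entropy, consider the function
$$f=S(a)+S(b)+S(c)+S(u)+S(v)-S(uv)$$
on pure states. Refine the protocol into local measurements with pure outcomes. When a node $x$ measures, the average entropy of a set $U\not\ni x$ drops by the Holevo quantity $\chi(U)$ of the resulting ensemble. This quantity is nonnegative and does not decrease when $U$ grows.

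By purity, $S(x)$ drops by $\chi(V\setminus x)$. The term $S(uv)=S(abc)$ drops by $\chi(uv)$ or $\chi(abc)$, whichever set omits $x$. This is at most the drop of $S(x)$, and the other terms do not increase. So $f$ does not increase on average. It equals $6m$ on $m$ uses of the network and $8q$ on $\Psi^{\otimes q}$. Hence $\mathcal Q\le3/4$.

For the tensor network, start with two layers on $\{u,v\}$ and apply Lemma 7 with $p=a,b,c$ in turn. This gives
$$\Gamma_{uv}^{\otimes2}\otimes\Phi_{\mathcal N}\gtrsim\Gamma_V^{\otimes2}\otimes\Gamma_{uv}^{\otimes3}.$$
Since $\Gamma_V\ge\Gamma_{abc}$, Lemma 6(a) yields $\Phi_{\mathcal N}\gtrsim\Gamma_{uv}\otimes\Gamma_{abc}^{\otimes2}$. Thus $(\Gamma_{uv},\Delta)$ can be produced at the rates $(1,2/\omega)$. Entanglement swapping gives the rates $(0,1)$. Use the first method for a fraction $\omega/(2\omega-2)$ of the uses and the second for the rest. Both rates then equal $\omega/(2\omega-2)$. ∎

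Our unbounded gap uses GHZ states on large groups. We have not determined whether $\mathcal R/\mathcal Q$ is unbounded for targets made of Bell pairs alone, or which targets beyond the layered ones satisfy $\mathcal R=\operatorname{MC}$.
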